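\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm]{geometry}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\begin{document}

\title{Personalized PageRank with Any Number of Seeds:\\
A Capped Mean Field and the Exact Condition for Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Personalized PageRank on an Erd\H{o}s-R\'enyi graph with a denser planted subgraph. Avrachenkov, Kadavankandy and Litvak proved that a typical score concentrates when a typical node has many more than $\log n$ seeds among its neighbours. We find a necessary and sufficient condition for concentration, valid for any number of seeds. When the average degree diverges, the score concentrates everywhere outside an explicit family of resonances, even for a single seed. It does so around a capped version of the mean field, which can be far smaller than the usual one. At the resonances we obtain a compound Poisson limit law. As a consequence, outside the resonances one seed is enough for Personalized PageRank to recover almost all of a community of linear size.
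\end{abstract}

\section{Introduction}
\label{sec:intro}

Start a random walk at a uniformly chosen seed node, and stop it before each step with probability $1-\alpha$. The distribution $\pi$ of its final position is Personalized PageRank (PPR) \cite{H03}. Local clustering methods sort the nodes by this score. To analyse them on a random graph, one needs the score of a typical node up to a small relative error.

For undirected random graphs, PPR with a well spread restart distribution was approximated in \cite{AKOR17}, and dense block models were considered in \cite{KUK17}. Localized restarts were studied by Avrachenkov, Kadavankandy and Litvak \cite{AKL18}, on the graph $G(n,p)$ with a planted $G(m,q)$ that contains $k$ seeds. Their Theorem~2 states that a typical score is asymptotic to its mean field value if $kp/\log n\to\infty$. Their Theorem~3 states that the coefficient of variation of the score does not vanish if $kq=O(1)$, the degrees are $n^{o(1)}$, and $k$ is at least a power of $n$.

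Later, Li, Chien and Milenkovic \cite{LCM19} extended the $L^2$ bounds of \cite{AKL18} to generalized PageRanks. Chen, Zhang and Rohe \cite{CZR20} bounded the entrywise error relative to the largest entry, which belongs to a seed. For fixed $\alpha$ and $kp=O(1)$, these bounds do not resolve a typical entry, whose order is at most $1/n$. Local weak convergence \cite{GHL20} yields limit laws for bounded degrees. It was applied in \cite{BDO23} to a directed block model with linearly many seeds. The mixing time of the PageRank chain on sparse digraphs was found in \cite{CQ21}. We know of no earlier result that gives the score of a typical node when $kp\to0$, that is, when most nodes have no seed as a neighbour.

In this paper we treat all $k\ge1$. Let $q/p$ be bounded, let $\Lambda$ be the largest eigenvalue of the expected adjacency matrix, and put
\begin{equation}
\label{eq:Gamma}
\sigma^2=\frac1{np}+\Big(\frac mn\Big)^3\Big(1-\frac mn\Big)\Big(\frac qp-1\Big)^2,
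\qquad
\Gamma=\min_{l\in\{1,2,\dots\}}\Big\{\Big|\log\frac{k\Lambda^l}{n}\Big|+l\sigma^2\Big\}.
\end{equation}
Our main result is that, for $q$ bounded away from one, the score of a non-seed node is asymptotic in probability to a deterministic sequence \emph{if and only if}
\[
np\to\infty\quad\text{and}\quad\Gamma\to\infty .
\]
Here $k\Lambda^l/n$ is the order of the expected number of paths of length $l$ from the seeds to the node, and $l\sigma^2$ measures the spread of the logarithms of their weights. So the only obstruction at diverging degree is a \emph{resonance}: a length at which the paths are of order one in number and comparable in weight. We identify the deterministic sequence, and also the limit law at a resonance. The range $kp/\log n\to\infty$ of \cite{AKL18} lies above the first resonance $l=1$. Below that resonance concentration returns, but around a different value. This value is obtained from the mean field by not allowing any single path to contribute more than the total.

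The proofs use several known ideas. Discarding heavy paths and passing to the loop-erased walk are tools from the study of mixing on random graphs \cite{BCS18,BLPS18}. Tilting by a Malthusian exponent, renewal estimates and Poisson approximation of path counts come from first passage percolation \cite{BHH17,DSS23,MM25}. Centring at a self-consistently truncated mean goes back to Feller's weak law of large numbers. In contrast with first passage percolation, our path weights are functions of the graph itself, and we need their sum up to a factor $1+o(1)$ at every diverging degree.

Section~\ref{sec:model} defines the model and the capped mean field. Section~\ref{sec:conc} proves concentration. Section~\ref{sec:nonconc} proves the limit law and the necessity of our condition. Section~\ref{sec:clustering} gives explicit formulas and an application to clustering, and Section~\ref{sec:conclusions} lists open questions.

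\section{Graph model and the capped mean field}
\label{sec:model}

The main symbols are collected in Table~\ref{tab:notation}. The graph $G$ has nodes $1,\dots,n$, a community $\cC=\{1,\dots,m\}$ and seeds $\cS=\{1,\dots,k\}$, where $1\le k\le m\le n$. Edges are independent. They have probability $q$ inside $\cC$ and probability $p$ elsewhere. A node $x$ has type $z(x)=1$ if $x\in\cC$ and type $z(x)=2$ otherwise. We write
\[
n_1=m,\quad n_2=n-m,\quad \kappa=m/n,\quad \rho=q/p,\quad d=np,\quad \lambda=kp .
\]
Let $K_{11}=\rho$ and $K_{12}=K_{21}=K_{22}=1$. The mean field adjacency matrix is $\bar A_{xy}=pK_{z(x)z(y)}$. Its row sums for the two types are $\bar d_1=d(1+\kappa(\rho-1))$ and $\bar d_2=d$, so $d\le\Lambda\le\rho d$.

Throughout, $\alpha\in(0,1)$ is fixed and $1\le\rho\le\rho_0$ for a fixed $\rho_0$. All other parameters may depend on $n$. Unless stated otherwise, $d\to\infty$ and $n$ is large. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ or on path lengths. We write $o_P(1)$ for a term that tends to zero in probability.

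Let $P$ be the transition matrix of the simple random walk on $G$, with zero rows at isolated nodes. Let $\bar P$ be $\bar A$ with normalized rows, and let $\nu$ be uniform on $\cS$. PPR and its mean field model are
\[
\pi=(1-\alpha)\nu[I-\alpha P]^{-1},\qquad \bar\pi=(1-\alpha)\nu[I-\alpha\bar P]^{-1}.
\]
We study $\pi_u$ for a deterministic node $u\notin\cS$, which may depend on $n$.

To define the capped mean field, consider the Galton-Watson tree in which a node of type $z$ has independent Poisson$(n_{z'}pK_{zz'})$ numbers of children of types $z'=1,2$. For a child $y$ of the root, let $a_y$ be the expectation of $\alpha^\tau$ given the tree, where $\tau$ is the time that a walk from $y$ takes to reach the root. Put
\[
\xi=\sum_y(1-\alpha a_y),\qquad b=2+\xi .
\]
One can think of $b$ as the effective degree of a node in the interior of a path. A \emph{site} is a pair $(z,b)$. Let $\eta$ be the measure on sites that gives mass $n_zp$ to type $z$, with $b$ distributed as above for a root of type $z$. Its total mass is $d$. On \emph{strings} of $j$ sites we define a measure and a weight by
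\[
\mu_j=K_{1z_1}K_{z_1z_2}\cdots K_{z_jz(u)}\,\eta^{\otimes j},
\qquad
w=\frac{\alpha^j}{\Delta(b_1,\dots,b_j)} .
\]
Here $\Delta$ is the determinant of the tridiagonal matrix with diagonal $b_1,\dots,b_j$ and with $-\alpha$ next to the diagonal. The empty string has mass $K_{1z(u)}$ and weight one. The measure $\lambda\mu_j$ will describe the paths from $\cS$ to $u$ with $j$ interior nodes.

Let $\varphi(x)=\min(x,1)$ and
\[
F(y)=\sum_{j\ge0}\int\varphi(yw)\,d\mu_j .
\]
This sum is finite by Lemma~\ref{l:growth} below. Thus $F$ is continuous and concave, and it increases strictly from $0$ to $\infty$. The \emph{capped mean field} $\hat\pi_u$ is defined by
\begin{equation}
\label{eq:capped}
\lambda F(1/t)=1,\qquad \hat\pi_u=c_0t,\qquad c_0=\frac{\alpha(1-\alpha)}{k\bar d_1}.
\end{equation}
Equivalently, $t=\lambda\sum_j\int\min(w,t)\,d\mu_j$. The value $\hat\pi_u$ is deterministic and depends on $u$ only through its type. Simpler expressions for it are given in Section~\ref{sec:clustering}.

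\section{Conditions for concentration}
\label{sec:conc}

\begin{theorem}
\label{thm:conc}
Assume that $np\to\infty$ and $\Gamma\to\infty$. Then, for any number of seeds,
\[
\pi_u/\hat\pi_u\to1\quad\text{in probability}.
\]
Moreover, $\hat\pi_u\asymp n^{-1}\min\{1,(kp)^{1/s-1}\}$, where $s=s(n)<1$ satisfies $(1-s)\log(np)\to\log(1/\alpha)$.
\end{theorem}

\begin{proof}
We use the lemmas proved in the rest of this section. By Lemma~\ref{l:paths},
\[
\pi_u/\hat\pi_u=(1+o_P(1))\sum_\gamma W(\gamma)/t+o_P(1),
\]
where $W(\gamma)$ is the weight of a path $\gamma$, and the sum runs over the paths in $G$ from $\cS$ to $u$ with at most $R$ interior nodes. Put
\[
\chi=\lambda\sum_{j\ge0}\int\varphi(w/t)^2\,d\mu_j .
\]
By Lemma~\ref{l:moments}, \eqref{eq:capped} and \eqref{eq:tail}, the variable $\sum_\gamma\varphi(W(\gamma)/t)$ has mean $1+o(1)$ and variance at most $\chi+o(1)$. It equals $\sum_\gamma W(\gamma)/t$ unless some $W(\gamma)$ exceeds $t$. That event has probability at most $\E\sum_\gamma\varphi(W(\gamma)/t)^2\le\chi+o(1)$. Lemma~\ref{l:chi} gives $\chi\to0$, which proves the first claim. The second follows from Lemma~\ref{l:growth}, \eqref{eq:t} and $c_0\asymp1/(\lambda n)$.
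\end{proof}

\subsection{Weights of strings}

We begin with the law of $\xi$. First-step analysis gives $a_y=\alpha/(1+\xi_y)$, where $\xi_y$ is computed in the subtree of $y$. For a root of type $z$, the variable $\xi$ is compound Poisson with rate $\bar d_z$ and jumps in $[1-\alpha^2,1]$. Hence $\P(\xi<cd)\le e^{-cd}$, and so $\E a_y=O(1/d)$. It follows that the mean and the variance of $\xi$ are both $\bar d_z+O(1)$, and that $(\xi-\bar d_z)/\bar d_z^{1/2}$ is asymptotically standard normal. A second-order Taylor expansion on $\{\xi\ge cd\}$ gives, uniformly in $r\in[0,4]$,
\begin{equation}
\label{eq:bmom}
\E b^{-r}=\bar d_z^{-r}(1+O(1/d)),\qquad \E(b-1)^{-r}=\bar d_z^{-r}(1+O(1/d)).
\end{equation}

The ratios $r_i=\Delta(b_1,\dots,b_i)/\Delta(b_1,\dots,b_{i-1})$ satisfy $r_1=b_1$ and $r_i=b_i-\alpha^2/r_{i-1}$. By induction,
\begin{equation}
\label{eq:ratio}
1\le b_i-1\le r_i\le b_i,\qquad\text{and}\qquad r_i\ge b_i-2/b_{i-1}\quad(i\ge2).
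\end{equation}
Thus $w\le\alpha^j$, and removing an end site of a string does not increase $\Delta$. For nonempty strings $x,x'$ we have $\Delta(xx')=\Delta(x)\Delta(x')-\alpha^2\Delta(x_-)\Delta(x'_-)$, where the minus sign removes the site at the junction. Therefore, under concatenation,
\begin{equation}
\label{eq:mult}
w(x)w(x')\le w(xx')\le\frac{w(x)w(x')}{1-\alpha^2},\qquad \mu_{i+j}\asymp\mu_i\otimes\mu_j .
\end{equation}
Let $M_j(r)=\int w^r\,d\mu_j$ and $N_j=\lambda M_j(0)$.

\begin{lemma}
\label{l:growth}
There are a continuous function $\theta$ and a number $\beta$, both depending on $n$, such that uniformly in $r\in[0,2]$ and $j\ge0$,
\[
M_j(r)\asymp\theta(r)^j,\qquad \theta(r)\asymp d^{1-r},\qquad \log\theta(r)=\log\Lambda-\beta r+O(\sigma^2).
\]
Furthermore, $\theta(0)=\Lambda$, $\theta(1)=\alpha+O(1/d)$, and $\theta(s)=1$ for some $s$ with $(1-s)\log d\to\log(1/\alpha)$. In particular, $N_j\asymp k\Lambda^{j+1}/n$.
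\end{lemma}

\begin{proof}
By \eqref{eq:mult}, $M_{i+j}(r)\asymp M_i(r)M_j(r)$. Fekete's lemma, applied in both directions, gives $M_j(r)\asymp\theta(r)^j$. The function $\log\theta$ is continuous as the uniform limit of $j^{-1}\log M_j$.

By \eqref{eq:bmom} and \eqref{eq:ratio}, $\theta(r)=(1+O(1/d))\bar\theta(r)$, where $\bar\theta(r)$ is the Perron root of the $2\times2$ matrix with entries $K_{zz'}n_{z'}p(\alpha/\bar d_{z'})^r$. Clearly $\theta(0)=\bar\theta(0)=\Lambda$. For $r=1$ the vector $(\bar d_1,\bar d_2)$ is a positive right eigenvector, and $\bar\theta(1)=\alpha$. Comparing entries, $\bar\theta(r)$ lies between $\alpha(d/\alpha)^{1-r}$ and $\alpha(\rho d/\alpha)^{1-r}$. This gives the order of $\theta(r)$, and the existence and asymptotics of $s$.

Let $\Phi(y)$ be the Perron root of $K\operatorname{diag}(y,1-y)$. The discriminant $(\rho y-1+y)^2+4y(1-y)$ is positive on $[0,1]\times[1,\rho_0]$, so $\log\Phi$ has bounded first and second derivatives. Put $\delta=\log(\bar d_1/d)\asymp\kappa(\rho-1)$, $e_r=\kappa e^{-r\delta}+1-\kappa$ and $y_r=\kappa e^{-r\delta}/e_r$. Then
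\[
\log\bar\theta(r)=\log d+r\log(\alpha/d)+\log e_r+\log\Phi(y_r).
\]
Since $(\log e_r)'=-\delta y_r$ and $y_r'=-\delta y_r(1-y_r)$, the second derivative of $\log\bar\theta$ is $O(\delta^2\kappa(1-\kappa))=O(\sigma^2)$. Taylor's formula finishes the proof.
\end{proof}

We may assume $s\ge1/2$. Let $U$ be the image of $\sum_{j\ge0}w^s\mu_j$ under the map $-\log w$. It plays the role of a renewal measure.

\begin{lemma}
\label{l:renewal}
Every interval of length $\log d$ has $U$-measure $O(1)$, and $F(y)\asymp\min(y,y^s)$ for all $y>0$. Consequently,
\begin{equation}
\label{eq:t}
t\asymp\min(\lambda,\lambda^{1/s}),\qquad\text{and}\qquad \lambda F(y/t)\lesssim y^s\quad(0<y\le1).
\end{equation}
\end{lemma}

\begin{proof}
Sample a string of $J$ sites from $Q_J=w^s\mu_J/M_J(s)$. Let $X_j$ be minus the logarithm of the weight of its first $j$ sites. By \eqref{eq:mult} and $M_i(s)\asymp1$, the law of the first $j$ sites is $\asymp w^s\mu_j$, and the conditional law of the next site is $\asymp b^{-s}\eta$. The constants do not depend on $J$.

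By \eqref{eq:ratio}, $X_j-X_{j-1}$ lies between $\log((b_j-1)/\alpha)\ge\log(1/\alpha)$ and $\log(b_j/\alpha)$. The measure $b^{-s}\eta$ gives mass $o(1)$ to $\{b\le\sqrt d+1\}$, and $\int b^{1-s}d\eta\lesssim d$. So, given the past, an increment exceeds $\frac12\log d$ with probability at least $1/2$, and it exceeds $x$ with probability $O(de^{-x})$. The first fact bounds the expected number of visits of $(X_j)$ to an interval of length $\log d$. Letting $J\to\infty$ proves the claim about $U$.

For $y\le1$ we have $F(y)=y\sum_jM_j(1)\asymp y$. For $y\ge1$, since $(1-s)\log d\asymp1$,
\[
F(y)=y^s\int\frac{\varphi(ye^{-x})}{(ye^{-x})^s}\,U(dx)\le y^s\int e^{-(1-s)|x-\log y|}\,U(dx)\lesssim y^s .
\]
For the lower bound take $J>\log y/\log(1/\alpha)$, so that $(X_j)$ passes the level $\log y$. Split according to the position before the passage. The probability of an overshoot larger than $2\log d$ is then $\lesssim\sum_{i\ge0}d\cdot d^{-2-i}=o(1)$. Hence $U([\log y,\log y+2\log d])\gtrsim1$. On this interval the first integrand is at least $d^{-2(1-s)}\gtrsim1$, so $F(y)\gtrsim y^s$. Finally, \eqref{eq:t} follows from $\lambda=1/F(1/t)$.
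\end{proof}

Suppose that $\lambda=O(1)$ and $j\sigma^2=O(1)$. Lemma~\ref{l:growth} gives $\lambda t^{-r}M_j(r)\asymp N_j(e^{-\beta j}/t)^r$. For $r=s$ the left side is $\asymp1$ by \eqref{eq:t}. Therefore
\begin{equation}
\label{eq:short}
\lambda t^{-r}M_j(r)\asymp N_j^{1-r/s},\qquad r\in[0,2],
\end{equation}
with constants that depend on the bounds for $\lambda$ and $j\sigma^2$.

The next lemma is the only part of the proof of Theorem~\ref{thm:conc} that uses $\Gamma$.

\begin{lemma}
\label{l:chi}
If $\Gamma\to\infty$, then $\chi\to0$.
\end{lemma}

\begin{proof}
By passing to subsequences, we may treat $\lambda\ge1$ and $\lambda<1$ separately. If $\lambda\ge1$, the term $l=1$ in \eqref{eq:Gamma} forces $\lambda\to\infty$, and $\chi\le\lambda t^{-2}\sum_jM_j(2)\lesssim1/\lambda$.

Let $\lambda<1$, so that $t^s\asymp\lambda$. Fix a large $B$ and put $h=\lceil B/\sigma^2\rceil\le Bd+1$. Constants that depend on $B$ are written $C_B$.

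\emph{Strings with $j<h$.} By \eqref{eq:short} with $r=2$, the $j$th term of $\chi$ is at most $C_B\min(N_j,1/N_j)$. For these $j$ we have $|\log N_j|\ge\Gamma-B-O(1)$. As $N_j\asymp\lambda\Lambda^j$, the terms add up to at most $C_Be^{-\Gamma}=o(1)$.

\emph{Strings with $j\ge h$.} We have $\varphi(x)^2\le x^se^{-|\log x|/2}$. Split off the first $h$ sites by \eqref{eq:mult}. The contribution of these strings to $\chi$ is then
\[
\lesssim\int g\,dU,\qquad\text{where}\quad g(x)=\E_{Q_h}e^{-|X_h+x+\log t|/2}.
\]
Lemma~\ref{l:growth} with $r=s\pm1/2$ gives $\E_{Q_h}e^{|X_h-\beta h|/2}\le C_B$. Hence $g(x)\le C_Be^{-|x-x_*|/2}$ for $x_*=-\beta h-\log t$. Applying Lemma~\ref{l:renewal} on $\{|x-x_*|\le\log d\}$ and on its complement, we get
\begin{equation}
\label{eq:gU}
\int g\,dU\lesssim\sup g+C_Bd^{-1/2}\lesssim\sup_xQ_h(x\le X_h\le x+1)+o(1).
\end{equation}

To bound the supremum, let $w^\circ=\prod_{i\le h}(\alpha/b_i)$, and let $Q^\circ$ be the probability measure proportional to $(w^\circ)^s\mu_h$. By \eqref{eq:ratio}, $0\le\log(w/w^\circ)\le C\sum_ib_i^{-2}$. Under $Q^\circ$ the $b_i$ are independent given the types, so \eqref{eq:bmom} yields
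\[
\E_{Q^\circ}(w/w^\circ)\le(1+Cd^{-2})^h=1+o(1).
\]
Thus $Q_h$ and $Q^\circ$ are $o(1)$ apart in total variation, and $X_h=\sum_i\log(b_i/\alpha)+o_P(1)$.

Under $Q^\circ$, condition on the sites with even index. The remaining sites are independent, and the law of each is $\gtrsim\eta/d$ on $\{b\le2\rho d\}$. Take two independent samples $(z,b)$ and $(z',b')$ from $\eta/d$. Given their types, asymptotic normality shows that the event $\{\sqrt d\le b-\bar d_z\le2\sqrt d,\ b'\le\bar d_{z'}\}$ has probability $\gtrsim1$. On this event $\log(b/b')\gtrsim d^{-1/2}$ if $z=z'$, and $\log(b/b')\ge\delta$ if $(z,z')=(1,2)$. These two cases have probabilities at least $1/2$ and $\kappa(1-\kappa)$. So, for an odd site and a conditionally independent copy of it,
\[
\E\min\{\log^2(b/b'),1\}\gtrsim d^{-1}+\kappa(1-\kappa)\delta^2\asymp\sigma^2 .
\]
Esseen's inequality \cite{E68} states that for independent $V_i$ with independent copies $V_i'$,
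\[
\sup_x\P\Big(x\le\sum_iV_i\le x+1\Big)\le C\Big(\sum_i\E\min\{(V_i-V_i')^2,1\}\Big)^{-1/2}.
\]
It bounds \eqref{eq:gU} by $C(h\sigma^2)^{-1/2}+o(1)$. Hence $\limsup\chi\le CB^{-1/2}$, and $B$ was arbitrary.
\end{proof}

\subsection{From PPR to paths}

By a \emph{path} we mean a sequence $\gamma=(x_0,x_1,\dots,x_j,u)$ of distinct nodes with $x_0\in\cS$. Its number of interior nodes is $j(\gamma)=j$. For a path contained in $G$, set
\begin{equation}
\label{eq:W}
W(\gamma)=\bar d_1\alpha^j\prod_{i=0}^j\frac{g_i}{\deg(x_i)} .
\end{equation}
Here $g_i=\sum_{l\ge0}\alpha^lp_{i,l}\ge1$, and $p_{i,l}$ is the probability that the walk from $x_i$ is at $x_i$ at time $l$ and has avoided $u,x_0,\dots,x_{i-1}$. Put
\[
L=\frac{\max(0,\log(1/\lambda))}{\log d},\qquad R_0=\lceil(\log\log n)^2\rceil,\qquad R=\lceil1.1L\rceil+R_0 .
\]
Since $\lambda\ge1/n$, we have $R=o(\log n)$, and hence $C^R=n^{o(1)}$ for every constant $C$. By \eqref{eq:t} and Lemma~\ref{l:growth},
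\begin{equation}
\label{eq:tail}
\frac\lambda t\lesssim\alpha^{-(1+o(1))L},\qquad \frac\lambda t\,\alpha^R\log^7n\to0,\qquad \frac\lambda t\sum_{j>R}M_j(1)\to0 .
\end{equation}

\begin{lemma}
\label{l:paths}
We have
\[
\frac{\pi_u}{\hat\pi_u}=(1+o_P(1))\sum_{\gamma\subset G,\ j(\gamma)\le R}\frac{W(\gamma)}t+o_P(1).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the hitting time of $u$, and let $g_u=\sum_l\alpha^lP^l_{uu}$. As in \cite{AL06,AKL18}, the Markov property gives $\pi_u=(1-\alpha)g_u\E_\nu\alpha^\tau$, where $\E_\nu$ refers to the walk on the given graph. For $l\ge1$ we have $P^l_{uu}\le\max_{x\sim u}1/\deg(x)$. With probability $1-O(de^{-cd})$ all neighbours of $u$ have degree at least $d/2$, and then $g_u=1+O(1/d)$.

Erase the loops of the walk stopped at $\tau$ in chronological order. The decomposition at the last visits to $x_0,x_1,\dots$ (see \cite[Chapter~9]{LL10}) gives
\[
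\E_{x_0}[\alpha^\tau;\ \text{the loop erasure is }\gamma]=\prod_{i=0}^j\frac{\alpha g_i}{\deg(x_i)} .
\]
Thus $\pi_u=c_0g_u\sum_{\gamma\subset G}W(\gamma)$.

Paths with $j(\gamma)>R$ come from walks with $\tau>R$. Let $P'$ and $\deg'$ refer to the graph with $u$ deleted. Then
\[
\P_\nu(\tau=l)\le\sum_x(\nu P'^{\,l-1})_x\frac{1\{x\sim u\}}{1+\deg'(x)} .
\]
The edges at $u$ are independent of $P'$. So the right side has expectation at most $q\,\E[1/(1+\min\deg')]\lesssim(q/d)\log^7n$. The last bound is trivial for $d\le\log^7n$, and follows from Chernoff's inequality otherwise. Hence the expected total weight of the long paths is $\lesssim\lambda\alpha^R\log^7n$, which is $o(t)$ by \eqref{eq:tail}.
\end{proof}

Call two distinct paths \emph{separated} if no interior node of either lies on the other. Separated paths have no common edge. Let $H$ be a union of paths. Attach to each node $x\ne u$ of $H$ an independent Galton-Watson tree rooted at $x$, with its variable $\xi_x$. Let $W_H(\gamma)$ be the value of \eqref{eq:W} in the resulting graph. Let $w(\gamma)$ be the weight of the string with sites $(z(x_i),2+\xi_{x_i})$, $1\le i\le j$.

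\begin{lemma}
\label{l:coupling}
Fix an integer $r$. Let $H$ be the union of $r$ paths with at most $R$ interior nodes each, and let $\gamma$ range over these paths.
\begin{itemize}
\item[(a)] Given $H\subset G$, there is a coupling under which $W(\gamma)=(1+o(1))W_H(\gamma)$ for all $\gamma$, except with probability $\varepsilon_n$. The $o(1)$ is deterministic and uniform in $H$. We may take $\varepsilon_n=n^{-1/4}$ if $d\le\log^7n$, and $\varepsilon_n=e^{-c\log^3n}$ otherwise.
\item[(b)] We have $W_H(\gamma)\le\zeta^+w(\gamma)$, where $\zeta^+=\bar d_1/(\xi_{x_0}+1-\alpha^2)$. If the paths are pairwise separated, then also $W_H(\gamma)\ge\zeta^-w(\gamma)$, where $\zeta^-=\bar d_1/(\xi_{x_0}+r)$. Both $\zeta^\pm$ tend to one in $L^4$.
\end{itemize}
\end{lemma}

\begin{proof}
(b) Let $A_H$ be the adjacency matrix of $H$, and let $T_H=\operatorname{diag}(\deg_H+\xi)-\alpha A_H$, with the row and column of $u$ deleted. Sum out the excursions into the attached trees. This shows that $g_i/\deg(x_i)$ is the diagonal entry at $x_i$ of the inverse of the matrix obtained from $T_H$ by deleting $x_0,\dots,x_{i-1}$. By Cramer's rule the product of these entries telescopes. It equals $1/\det T^*$, where $T^*$ is the Schur complement of $T_H$ onto $\{x_0,\dots,x_j\}$.

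The quadratic form of $T_H$ at a vector $f$, with $f_u=0$, is
\[
\sum_x\xi_xf_x^2+\sum_{xy\in E(H)}(f_x^2+f_y^2-2\alpha f_xf_y),
\]
and all its terms are nonnegative. The form of $T^*$ is the minimum of this expression over the coordinates outside $\gamma$. Hence $T^*\succeq T_\gamma$. Expanding along the first row gives
\[
\det T^*\ge\det T_\gamma\ge(\xi_{x_0}+1-\alpha^2)\Delta(b_1,\dots,b_j).
\]
For separated paths, the factor $i=0$ is at least $1/(T_H)_{x_0x_0}\ge1/(\xi_{x_0}+r)$, and the other factors multiply to $1/\Delta(b_1,\dots,b_j)$. The convergence of $\zeta^\pm$ follows from $\xi_{x_0}/\bar d_1\to1$ in probability and $\P(\xi<cd)\le e^{-cd}$.

(a) Let $d>\log^7n$. By Bernstein's inequality, except with probability $e^{-c\log^3n}$, all degrees in $G$ and all the $\xi_x$ equal $\bar d_{z(x)}(1+O(\log^{-2}n))$. In $G$ we then have $g_i=1+O(1/d)$. In the graph with attached trees, $T_H\succeq\operatorname{diag}(\xi)$ shows that $g_i/\deg(x_i)$ lies between $1/(\xi_{x_i}+2r)$ and $1/\xi_{x_i}$. Since $R\le\log n$, both weights are $(1+o(1))\prod_{i=1}^j(\alpha/\bar d_{z(x_i)})$.

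Let $d\le\log^7n$. In either graph, restricting each $g_i$ to $l\le R_0$ changes \eqref{eq:W} by a factor $1+O(R\alpha^{R_0})=1+o(1)$. So it is enough to couple the breadth-first explorations from the nodes of $H\setminus\{u\}$ to depth $R_0+1$. Up to this depth the trees have expected total size $\lesssim R(2\rho d)^{R_0+1}=n^{o(1)}$. Their size therefore exceeds $n^{1/3}$ with probability at most $n^{-1/3+o(1)}$. Below that size, an explored node has a new edge to an already seen node with probability $O(n^{1/3}q)$. Its binomial numbers of new neighbours can be coupled with the Poisson ones up to an error $O(n^{1/3}q+nq^2)$. Summing over at most $n^{1/3}$ nodes gives a failure probability of at most $n^{-1/3+o(1)}$.
\end{proof}

\subsection{Moments of the path sum}

For $\cJ\subset\{0,\dots,R\}$ and $f\in\{\varphi,\varphi^2\}$, put
\[
Y_f=\sum_{\gamma\subset G,\ j(\gamma)\in\cJ}f(W(\gamma)/t),\qquad
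I(f)=\lambda\sum_{j\in\cJ}\int f(w/t)\,d\mu_j\le1 .
\]

\begin{lemma}
\label{l:moments}
We have $\E Y_f=I(f)+o(1)$ and $\Var Y_\varphi\le I(\varphi^2)+o(1)$.
\end{lemma}

\begin{proof}
We use repeatedly that, for $\zeta>0$,
\begin{equation}
\label{eq:lip}
|f(\zeta x)-f(x)|\le2|\zeta-1|\varphi(x),\qquad \varphi(\zeta x)\le(1+\zeta)\varphi(x).
\end{equation}
Let $s'=s$ if $\lambda\le1$, and $s'=1$ otherwise. Then $\varphi(x)\le x^{s'}$, $\lambda t^{-s'}\asymp1$ and $d^{1-s'}=O(1)$. Take a string with $j\le R$ sites of given types, and an independent $\zeta^+$. By \eqref{eq:bmom} and \eqref{eq:ratio},
\begin{equation}
\label{eq:crude}
\lambda d^j\Big(\E\,\varphi\big((1+\zeta^+)w/t\big)^2\Big)^{1/2}\le C^R\lambda t^{-s'}d^{(1-s')j}\le n^{o(1)} .
\end{equation}

\emph{Counting pairs.} Let $\gamma\ne\gamma'$ have $j,j'\le R$ interior nodes. Their common nodes and common edges form disjoint segments, some of which may be single nodes. The \emph{excess} $e$ is the number of segments that contain neither $u$ nor a common starting node. The \emph{shape} of the pair records the length, the two positions and the orientation of each segment. For given $j,j',e$ there are at most $(CR^3)^{e+2}$ shapes.

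Suppose that the union has $E$ edges, so $E\le j+j'+2$. Its cycle rank is the number of segments minus one. Whether or not the starting nodes coincide, it therefore has $E-2-e$ nodes other than $u$ and the starting nodes. The expected number of pairs of this shape in $G$ is thus at most
\begin{equation}
\label{eq:pairs}
k^2n^{E-2-e}q^E\le C^R\lambda^2d^{j+j'}n^{-e}.
\end{equation}

If $d\le\log^7n$, then $\lambda d^R\le n^{0.1+o(1)}$. So the expected number of paths and of pairs is at most $n^{0.2+o(1)}$. If $d>\log^7n$, the number of possible pairs is $e^{O(\log^2n)}$. In both cases, the failure of the coupling in Lemma~\ref{l:coupling}(a) contributes $o(1)$ to the first two moments. By \eqref{eq:lip}, the factor $1+o(1)$ is also harmless once the moments computed with $W_H$ are bounded. We therefore compute with $W_H$, where $H$ is the path or the union of the pair.

\emph{First moment.} The measure $\lambda\mu_j$ is obtained by summing over all sequences $(x_0,\dots,x_j,u)$ with $x_0\in\cS$. Each sequence has mass $\bar A_{x_0x_1}\cdots\bar A_{x_ju}$ and independent sites of the corresponding types. A fraction $O(R^2/n)$ of the sequences repeat a node. By \eqref{eq:crude} they contribute at most $n^{-1+o(1)}$ to $I(f)$. The other sequences are paths, and their mass is $\P(\gamma\subset G)$. For a path, $\zeta^\pm$ are independent of $w(\gamma)$. By Lemma~\ref{l:coupling}(b) and \eqref{eq:lip}, replacing $W_H$ by $w$ costs $o(1)I(\varphi)$. This proves the first claim.

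\emph{Second moment.} The terms $\gamma=\gamma'$ of $\E Y_\varphi^2$ give $I(\varphi^2)+o(1)$. The pairs of distinct paths fall into four classes.

(i) \emph{Separated pairs.} The two paths are present independently. Their two strings are independent of each other and of the variables $\zeta^\pm$. As in the first moment, these pairs give at most $I(\varphi)^2+o(1)$.

(ii) \emph{Pairs with $e\ge1$.} By Lemma~\ref{l:coupling}(b), the Cauchy-Schwarz inequality, \eqref{eq:crude} and \eqref{eq:pairs}, they give at most $n^{o(1)}\sum_{e\ge1}(CR^3/n)^e=o(1)$.

(iii) \emph{Non-separated pairs with $e=0$ in which neither path contains the other.} The interiors consist of a common initial string of $i'$ sites, then two disjoint arms, then a common final string of $i$ sites. Here $i+i'\ge1$, and $i'=0$ if the starting nodes differ. Let the arms have $a$ and $a'$ sites. Summing $\P(H\subset G)$ over the labels gives a measure $\lesssim\lambda^2\mu_{i'}\otimes\mu_a\otimes\mu_{a'}\otimes\mu_i$ on the four strings.

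Let $y\le1$ be the product of the weights of the two common strings. By Lemma~\ref{l:coupling}(b) and \eqref{eq:mult}, each path has $W_H\lesssim\zeta^+y\,w(\text{its arm})$. The variables $\zeta^+$ are independent of the strings, so by \eqref{eq:lip} they cost a bounded factor. Summing over one arm gives at most $\lambda F(y/t)\lesssim y^s$, by \eqref{eq:t}. Since $\theta(2s)\asymp1/d$, the class contributes
\[
\lesssim\sum_{i+i'\ge1}M_i(2s)M_{i'}(2s)\lesssim1/d .
\]

(iv) \emph{Pairs in which one path, say $\gamma'$, is a final segment of the other.} The interior of $\gamma$ consists of an arm of $a$ sites, the starting node $x_0'$ of $\gamma'$, and the interior of $\gamma'$. Summing over the labels gives a measure $\lesssim\lambda^2\mu_a\otimes\mu_{j'}$. With $b'=2+\xi_{x_0'}$ we have $W_H(\gamma)\lesssim\zeta^+w(\text{arm})/b'$. The sum over the arm gives at most $\lambda F(1/(b't))\lesssim(b')^{-s}$. The sum over the interior of $\gamma'$ gives at most $\lambda F(1/t)=1$. Including the two factors $1+\zeta^+$ and applying H\"older's inequality, the class contributes $O(d^{-s})=o(1)$.

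Altogether $\E Y_\varphi^2\le I(\varphi^2)+I(\varphi)^2+o(1)$, which proves the second claim.
\end{proof}

Theorem~\ref{thm:conc} covers many of the parameters for which \cite[Theorem~3]{AKL18} gives a non-vanishing coefficient of variation. The two results are compatible. The variance bound in \cite{AKL18} comes from the edges between $u$ and the seeds. When $kq\to0$ such an edge is rare, so it affects the variance but not the typical value.

\section{Non-concentration at the resonances}
\label{sec:nonconc}

We now suppose that $\Gamma$ stays bounded. A bounded number of shortest paths then carry a fixed share of the score.

\begin{theorem}
\label{thm:law}
Assume that $np\to\infty$, $p\to0$ and $\Gamma=O(1)$. Let $l=j+1$ attain the minimum in \eqref{eq:Gamma}. Then $N=N_j$ and $a_n=(\lambda/t)\sum_{i>j}M_i(1)$ are bounded away from zero and infinity. The L\'evy distance between the laws of
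\[
\frac{\pi_u}{\hat\pi_u}\qquad\text{and}\qquad a_n+\sum_{i=1}^{\mathrm{Poisson}(N)}V_i
\]
tends to zero. Here all variables on the right are independent, and each $V_i$ has the law of $w/t$ under $\mu_j/M_j(0)$. Moreover, $\E V_1\asymp\E V_1^2\asymp1$.
\end{theorem}

\begin{proof}
We have $N\asymp1$ and $j\sigma^2=O(1)$. Since $\lambda d^j\le N$, also $\lambda=O(1)$ and $j<R$. By \eqref{eq:short}, $\lambda M_j(1)/t\asymp\lambda M_j(2)/t^2\asymp1$. This gives the claims about $a_n$ and $V_1$.

The expected number of paths with fewer than $j$ interior nodes is at most $\sum_{i<j}N_i=O(1/d)$. For $\cJ=\{j+1,\dots,R\}$ we have
\[
I(\varphi^2)\le\lambda t^{-2}\sum_{i>j}M_i(2)=O(1/d).
\]
Together with $0\le x-\varphi(x)\le x^2$ and \eqref{eq:tail}, this gives $I(\varphi)=a_n+o(1)$. As in the proof of Theorem~\ref{thm:conc}, Lemmas~\ref{l:paths} and~\ref{l:moments} now yield
\begin{equation}
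\label{eq:split}
\frac{\pi_u}{\hat\pi_u}=(1+o_P(1))(a_n+\Sigma),\qquad \Sigma=\sum_{\gamma\subset G,\ j(\gamma)=j}\frac{W(\gamma)}t .
\end{equation}

Let $Z$ be the number of terms in $\Sigma$. Discarding sequences with a repeated node gives $N-o(1)\le\E Z\le N$. Pairs of class (iv) have different lengths. So, by \eqref{eq:pairs} and the description of class (iii), the expected number of non-separated pairs among these paths is
\[
\lesssim n^{-1+o(1)}+\lambda^2\sum_{i+i'\ge1}\Lambda^{2j-i-i'}=o(1).
\]
Hence $\Var Z\le\E Z+o(1)$. Also, the event $\Omega_0$ that these paths are pairwise separated has probability $1-o(1)$.

We use the following Poisson approximation \cite[Theorem~6.24]{JLR00}. Let $Z$ be a sum of indicators that are increasing functions of independent variables, each with mean at most $q$. Then its total variation distance from Poisson$(\E Z)$ is at most $\Var Z/\E Z-1+2q$. In our case this bound is $o(1)$.

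Fix an integer $r\ge1$. Let $Z_r$ count the ordered $r$-tuples of pairwise separated paths in $\Sigma$. Such paths are edge-disjoint, so $\E Z_r\le N^r$. On $\Omega_0$ we have $Z_r=Z(Z-1)\cdots(Z-r+1)$. The Poisson approximation and truncation give $\E[Z_r;\Omega_0]\ge N^r-o(1)$. Therefore
\begin{equation}
\label{eq:Zr}
\E Z_r=N^r-o(1),\qquad \E[Z_r;\Omega_0^c]=o(1).
\end{equation}

Fix $y>0$ and put $\psi(x)=1-e^{-yx}$, so that $|\psi(\zeta x)-\psi(x)|\le|\zeta-1|$. Let $S_r$ be the sum of $\prod_{i\le r}\psi(W(\gamma_i)/t)$ over the tuples counted by $Z_r$. By Lemma~\ref{l:coupling}, we may replace the $W(\gamma_i)$ by the independent weights $w(\gamma_i)$, at a cost $o(1)\E Z_r$. By \eqref{eq:Zr}, these tuples carry all but $o(1)$ of the mass of $(\lambda\mu_j)^{\otimes r}$, and
\[
\E[S_r;\Omega_0]=(N\E\psi(V_1))^r+o(1).
\]
On $\Omega_0$, the Bonferroni inequalities place $e^{-y\Sigma}=\prod_\gamma(1-\psi(W(\gamma)/t))$ between consecutive partial sums of $\sum_{r\ge0}(-1)^rS_r/r!$, where $S_0=1$. As $N$ is bounded,
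\[
\E e^{-y\Sigma}=\exp(-N\E\psi(V_1))+o(1).
\]
The main term is the Laplace transform of the compound Poisson sum. These sums have bounded means, so they are tight. The continuity theorem along subsequences and \eqref{eq:split} complete the proof.
\end{proof}

\begin{theorem}
\label{thm:iff}
Let $\limsup q<1$, and make no assumption on $np$. There are deterministic $c_n>0$ with $\pi_u/c_n\to1$ in probability if and only if $np\to\infty$ and $\Gamma\to\infty$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:conc}. For necessity we may pass to subsequences. If $d$ is bounded, then $u$ is isolated with probability bounded away from zero, and in that case $\pi_u=0$.

Let $d\to\infty$ and $\Gamma=O(1)$. The proofs of \eqref{eq:split} and of $a_n\asymp1$ did not use $p\to0$. So it is enough to show that $\P(\Sigma=0)\ge c$ and $\P(\Sigma\ge c)\ge c$. If $p\to0$, this follows from the previous proof and the Paley-Zygmund inequality for $V_1$. If $p$ is bounded away from zero, then $\lambda d^j=O(1)$ forces $j=0$, $k=O(1)$ and $t\asymp1$. The terms of $\Sigma$ then correspond to the edges between $u$ and $\cS$, and each has $W=1+o_P(1)$ by Lemma~\ref{l:coupling}. There is no such edge with probability at least $(1-q)^k$, and there is at least one with probability at least $p$.
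\end{proof}

The criterion is not monotone in the density. Take one seed and $q=p$, so that $\Lambda=d$ and $\sigma^2=1/d$. If $d\to\infty$ and $d=o(\log n/\log\log n)$, then $\Gamma\to\infty$ and PPR always concentrates. If $d\gtrsim\log n/\log\log n$, it fails to concentrate whenever $d^l\asymp n$ for some integer $l=l(n)$.

\section{Explicit formulas and implications for local graph clustering}
\label{sec:clustering}

\subsection{Simplified forms of the capped mean field}

The trees can be removed from the definition of $\hat\pi_u$ when $L=o(d)$. This holds for every $k$ if $np\ge\log n$.

\begin{corollary}
\label{cor:explicit}
Let $np\to\infty$.
\begin{itemize}
\item[(a)] If $\Gamma\to\infty$ and $L=o(d)$, then $\pi_u/\tilde\pi_u\to1$ in probability, where $\tilde\pi_u$ is the positive solution of
\begin{equation}
\label{eq:explicit}
\tilde\pi_u=\sum_{l\ge1}\ \sum_{\substack{x_0\in\cS\\x_1,\dots,x_{l-1}}}\bar A_{x_0x_1}\cdots\bar A_{x_{l-1}u}\,
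\min\Big\{\tilde\pi_u,\ \frac{(1-\alpha)\alpha^l}{k\,\bar d_{z(x_0)}\cdots\bar d_{z(x_{l-1})}}\Big\}.
\end{equation}
\item[(b)] Let the integer $\ell\ge1$ satisfy $\ell=o(d)$, $\ell\sigma^2=O(1)$ and $k\Lambda^\ell/n\to\infty$. Assume that either $\ell=1$ or $k\Lambda^{\ell-1}/n\to0$. Then
\[
\pi_u=(1+o_P(1))\,\alpha^\ell(\bar\pi\bar P^\ell)_u .
\]
\end{itemize}
\end{corollary}

\begin{proof}
(a) Define $\tilde F$ and $\tilde t$ like $F$ and $t$, with $\tilde w=\prod_i(\alpha/\bar d_{z_i})$ in place of $w$. Then $\tilde\pi_u=c_0\tilde t$. By \eqref{eq:bmom} and \eqref{eq:ratio}, given the types,
\begin{equation}
\label{eq:wtilde}
\E(w/\tilde w)^r=(1+O(1/d))^j,\qquad r=1,2 .
\end{equation}
So $\E|w/\tilde w-1|\to0$ uniformly for $j\le1.1L+\sqrt d$. Fix $y>0$. By the first bound in \eqref{eq:tail}, longer strings contribute $o(1)$ to both $\lambda F(y/t)$ and $\lambda\tilde F(y/t)$. By \eqref{eq:lip}, these two quantities therefore differ by $o(1)$. Since $|\varphi(yx)-y\varphi(x)|\le C_y\varphi(x)^2$ and $\chi\to0$, both tend to $y$. Taking $y$ on either side of one gives $\tilde t/t\to1$.

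(b) The assumptions imply $\Gamma\to\infty$. In the equation $\lambda F(1/t)=1$, the strings with $j<\ell-1$ contribute at most $\sum_{j<\ell-1}N_j=o(1)$. For the other strings, replacing $\varphi(x)$ by $x$ costs
\[
\lesssim\lambda t^{-2}M_{\ell-1}(2)\lesssim1/N_{\ell-1}=o(1).
\]
Here we used \eqref{eq:short} if $\ell\ge2$, and $t\asymp\lambda$ if $\ell=1$. Thus $\hat\pi_u\sim c_0\lambda\sum_{l\ge\ell}M_{l-1}(1)$. By \eqref{eq:wtilde}, the $l$th term is $(1+O(1/d))^l(1-\alpha)\alpha^l(\nu\bar P^l)_u$. As $(\nu\bar P^l)_u\asymp1/n$ and $\ell=o(d)$, the sum is asymptotic to $(1-\alpha)\sum_{l\ge\ell}\alpha^l(\nu\bar P^l)_u=\alpha^\ell(\bar\pi\bar P^\ell)_u$.
\end{proof}

Without the cap, the right side of \eqref{eq:explicit} is exactly $\bar\pi_u$. The case $\ell=1$ of (b) gives $n(\pi_u-\bar\pi_u)=o_P(1)$ whenever $kp\to\infty$. The same then holds for a seed $u$. Indeed, $\pi_u=(1-\alpha)g_u/k+(1-1/k)\pi'_u$, where $\pi'$ is PPR with seeds $\cS\setminus\{u\}$, and $(g_u-1)/k=O(1/(\lambda n))$ with high probability. So \cite[Theorem~2]{AKL18} is contained in the case $\ell=1$.

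For an example of the other cases, let $q=p\to0$, $\ell\ge2$ and $\ell=o(d)$. Corollary~\ref{cor:explicit}, Theorem~\ref{thm:law} and \eqref{eq:wtilde} give the following limits in distribution:
\[
\frac{n\pi_u}{\alpha^\ell}\longrightarrow
\begin{cases}
1,&\text{if } kd^{\ell-1}\ll n\ll kd^\ell,\\
\alpha+(1-\alpha)\,\mathrm{Poisson}(N)/N,&\text{if } kd^\ell/n\to N\in(0,\infty).
\end{cases}
\]
As seeds are removed, the typical score thus descends a staircase and loses a factor $\alpha$ at each resonance.

\subsection{Recovery of the community from few seeds}

Let $\widehat\cC$ consist of the seeds and the $m-k$ other nodes with the largest PPR. As in \cite{AKL18}, we measure the error by $\mathcal E=|\widehat\cC\setminus\cC|/m$.

\begin{corollary}
\label{cor:cluster}
Let $m/n$ be bounded away from zero and one, let $q/p$ be bounded away from one, and let $np\to\infty$. If $|\log(kd^l/n)|\to\infty$ for every fixed $l\ge1$, then $\mathcal E\to0$ in probability. In particular, this holds when $np=n^{o(1)}$ and $1\le k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.
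\end{corollary}

\begin{proof}
We may assume $k<m$. Here $\sigma^2\asymp1$, so the assumption gives $\Gamma\to\infty$. Write $F_z$ and $t_z$ for $F$ and $t$ when $u$ has type $z$. The difference $F_1-F_2$ is $\rho-1$ times the part of $F_2$ that comes from the empty string and from the strings ending in type one.

Fix all sites of a string except the last, and let $w'$ be their weight. By \eqref{eq:mult}, \eqref{eq:lip} and \eqref{eq:bmom}, the integral of $\varphi(yw)$ over a last site of type $z$ is $\asymp n_zp\,\varphi(yw'/d)$. Since $n_1\asymp n$, it follows that $F_1\ge(1+c)F_2$. By concavity,
\[
F_2(1/t_2)=F_1(1/t_1)\ge(1+c)F_2(1/t_1)\ge F_2((1+c)/t_1),
\]
so $t_1\ge(1+c)t_2$.

By Theorem~\ref{thm:conc} and symmetry, the expected number of non-seed nodes on the wrong side of the level $c_0\sqrt{t_1t_2}$ is $o(n)$. The number of such nodes is an upper bound for $|\widehat\cC\setminus\cC|$.
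\end{proof}

A community of this size can also be found from the degrees alone. The point of the corollary is that a small number of seeds does not by itself make PPR fail asymptotically. In the experiment of \cite[Section~6]{AKL18}, the values $k=2,20,200$ correspond to $kp\approx0.085,\ 0.85,\ 8.5$, and the reported errors are $34.5\%$, $44.2\%$ and $3.6\%$. The largest error occurs at the first resonance. This agrees qualitatively with our results, although they make no prediction for a fixed $n$.

\section{Conclusions and open questions}
\label{sec:conclusions}

We have determined exactly when the PPR score of a non-seed node concentrates in the planted subgraph model with fixed $\alpha$ and bounded $q/p$. At diverging degree the score is always of the order of the capped mean field. It is asymptotic to this value outside the resonances. At the resonances it has compound Poisson fluctuations, provided that $p\to0$.

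Three questions remain open. For bounded degrees, the exponent $s$ and the analogy with first passage percolation suggest a mixture of one-sided stable laws, but our estimates need $d\to\infty$. For $\alpha\to1$, the shortest paths carry a vanishing share of the mean field mass, and the criterion should change. For $m=o(n)$ and few seeds, deciding whether PPR separates the community is likely to require errors finer than the relative error $o(1)$ obtained here.

\begin{table}[ht]
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$n,\ m,\ k$ & numbers of nodes, community nodes and seeds\\
$d,\ \lambda,\ \rho,\ \kappa$ & $np,\ kp,\ q/p,\ m/n$\\
$\Lambda$ & largest eigenvalue of $\bar A$\\
$\sigma^2,\ \Gamma$ & spread per step and distance from resonance, see \eqref{eq:Gamma}\\
$\pi,\ \bar\pi,\ \hat\pi$ & PPR, its mean field and its capped mean field\\
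$\mu_j,\ w$ & measure and weight on strings of $j$ sites\\
$M_j(r),\ N_j$ & $\int w^rd\mu_j$ and $\lambda M_j(0)$\\
$\theta(r),\ s$ & growth rate of $M_j(r)$, and the root of $\theta(s)=1$\\
$t$ & the cap, see \eqref{eq:capped}\\
$W,\ W_H$ & weight of a path in $G$, and in $H$ with attached trees\\
$L,\ R$ & scale of path lengths, and the length cut-off\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{AKL18} K.~Avrachenkov, A.~Kadavankandy and N.~Litvak. Mean field analysis of Personalized PageRank with implications for local graph clustering. arXiv:1806.07640, 2018.

\bibitem{AKOR17} K.~Avrachenkov, A.~Kadavankandy, L.~Ostroumova Prokhorenkova and A.~Raigorodskii. PageRank in undirected random graphs. arXiv:1703.08057, 2017.

\bibitem{AL06} K.~Avrachenkov and N.~Litvak. The effect of new links on Google PageRank. \emph{Stochastic Models} 22, 2006.

\bibitem{BDO23} S.~Banerjee, P.~Deka and M.~Olvera-Cravioto. PageRank Nibble on the sparse directed stochastic block model. arXiv:2303.06699, 2023.

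\bibitem{BLPS18} N.~Berestycki, E.~Lubetzky, Y.~Peres and A.~Sly. Random walks on the random graph. \emph{Ann. Probab.} 46, 2018.

\bibitem{BHH17} S.~Bhamidi, R.~van der Hofstad and G.~Hooghiemstra. Universality for first passage percolation on sparse random graphs. \emph{Ann. Probab.} 45, 2017.

\bibitem{BCS18} C.~Bordenave, P.~Caputo and J.~Salez. Random walk on sparse random digraphs. \emph{Probab. Theory Related Fields} 170, 2018.

\bibitem{CQ21} P.~Caputo and M.~Quattropani. Mixing time of PageRank surfers on sparse random digraphs. arXiv:1905.04993, 2019.

\bibitem{CZR20} F.~Chen, Y.~Zhang and K.~Rohe. Targeted sampling from massive block model graphs with personalized PageRank. \emph{J. R. Stat. Soc. B} 82, 2020.

\bibitem{DSS23} F.~Daly, M.~Schulte and S.~Shneer. First passage percolation on Erd\H{o}s-R\'enyi graphs with general weights. arXiv:2308.12149, 2023.

\bibitem{E68} C.-G.~Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.} 9, 1968.

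\bibitem{GHL20} A.~Garavaglia, R.~van der Hofstad and N.~Litvak. Local weak convergence for PageRank. \emph{Ann. Appl. Probab.} 30, 2020.

\bibitem{H03} T.~Haveliwala. Topic-sensitive PageRank: a context-sensitive ranking algorithm for web search. \emph{IEEE Trans. Knowl. Data Eng.} 15, 2003.

\bibitem{JLR00} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\bibitem{KUK17} I.~Kloumann, J.~Ugander and J.~Kleinberg. Block models and personalized PageRank. \emph{Proc. Natl. Acad. Sci. USA} 114, 2017.

\bibitem{LL10} G.~Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

\bibitem{LCM19} P.~Li, E.~Chien and O.~Milenkovic. Optimizing generalized PageRank methods for seed-expansion community detection. \emph{NeurIPS}, 2019.

\bibitem{MM25} H.~Ma and P.~Maillard. Minimum-weight path in a sparse Erd\H{o}s-R\'enyi graph with signed weights. arXiv:2511.22454, 2025.

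\end{thebibliography}

\end{document}
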